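\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Realizing Prescribed Scaled Relative Graphs by Discrete-Time LTI Systems: The Role of Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled relative graph (SRG) of a linear time-invariant (LTI) system can be computed from its frequency response.
This paper asks the converse question: which planar sets are SRG closures of finite-dimensional systems?
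If noncausal systems are allowed, they are exactly the nonempty, compact, conjugate-symmetric, hyperbolically convex semialgebraic sets.
Causal stable systems obey two further conditions.
The set has finitely many real points, and at each nonreal point of its outer boundary it either has an inscribed tangent disk or is locally a hyperbolic polygon.
These conditions are also sufficient, provided that the set is regular at its leftmost and rightmost real points.
Without that proviso, they give an exact realization outside arbitrarily small neighborhoods of these two points.
No fixed number of inputs suffices for all realizable sets, however many states are used.
\end{abstract}

\section{Introduction}

Ryu, Hannah, and Yin~\cite{ryu} introduced the scaled relative graph (SRG) to study operators through planar geometry, and Chaffey et al.~\cite{chaffey} developed it into a method of feedback analysis.
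Pates~\cite{pates} showed that the SRG of a linear operator on a complex Hilbert space is hyperbolically convex.
For linear time-invariant (LTI) systems, exact descriptions by the gains of shifted operators appear in~\cite{nauta1,nauta2,krebbekx}.
Shi and Ruiz~\cite{shi} proved that the SRG closure of a causal stable discrete-time system on one-sided sequences is the hyperbolic convex hull of its frequency-wise SRGs.

The formula of~\cite{shi} holds equally for noncausal systems on two-sided sequences, so causality seems to leave no trace in it.
We ask which sets the formula produces, and whether the shape of a set can rule out every causal stable model.

The closest earlier results concern numerical ranges.
Helton and Spitkovsky~\cite{helton} characterized the numerical ranges of constant matrices by rigid convexity of their polars.
Itz\'a-Ortiz et al.~\cite{itza} proved that the numerical range of a periodic banded Toeplitz operator has an algebraic boundary, and found one whose closure is the numerical range of no matrix.
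Scheiderer~\cite{scheiderer} showed that every planar convex semialgebraic set is a projection of the solution set of a linear matrix inequality.
None of these results constructs a dynamical system with a prescribed range.

Theorem~\ref{thm:rational} shows that, without causality, only the evident restrictions apply.
Theorem~\ref{thm:necessary} gives two further restrictions for causal stable systems, one on the real points of the set and one on its outer boundary.
Our main result, Theorem~\ref{thm:sufficient}, shows that there are no others if the set is regular at its two extreme real points.
In particular, the characterization is complete for sets that avoid the real axis, and the boundaries of holes may have corners that the outer boundary may not.
Theorem~\ref{thm:inputs} bounds the number of inputs from below by an invariant of the boundary curve.

Several ingredients have precedents.
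Trace forms of real coverings are used to construct symmetric matrices in~\cite{hanselka,kummer}.
Sharp boundary points of numerical ranges are known to be spectral~\cite{donoghue,hubner}.
Similarities that shrink an SRG toward the spectrum appear in~\cite{pates}.
Here we construct a rational, frequency-dependent similarity that keeps the SRG inside the prescribed set while it touches a moving boundary point.

Section~\ref{sec:prelim} fixes the terminology.
Sections~\ref{sec:rational} and~\ref{sec:stable} treat general and causal stable systems, and Section~\ref{sec:inputs} the number of inputs.
Sections~\ref{sec:examples} and~\ref{sec:conclusions} contain examples and conclusions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $j$ for the imaginary unit, $\T$ for the unit circle, $A^*$ for the conjugate transpose, and $\co$ and $\inte$ for convex hull and interior.
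A set is \emph{semialgebraic} if it is a finite Boolean combination of real polynomial inequalities.
A \emph{Nash function} is a real-analytic algebraic function.
We use the Tarski--Seidenberg theorem and the Puiseux expansion of semialgebraic functions of one variable~\cite{bcr}.
A property holds \emph{generically} on a curve if it fails at only finitely many points.

A rational matrix is \emph{stable} if it has no poles in $1\le|z|\le\infty$.
With real coefficients, this means $G(z)=C(zI-A)^{-1}B+D$ for a Schur stable $A$.
Thus stability includes causality.

\subsection{Scaled Relative Graphs}
For $\zeta\in\C$, let
\begin{align*}
\Pi(\zeta)=(x,q)=(\Re\zeta,|\zeta|^2).
\end{align*}
This map is a homeomorphism of the closed upper half-plane onto $\{q\ge x^2\}$.
The Beltrami--Klein image of $\zeta$ is $(q-1-2jx)/(1+q)$, a projective function of $(x,q)$.
Hence hyperbolic convexity is ordinary convexity in these coordinates.

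For $M\in\C^{m\times m}$, we have $\SRG(M)=\Pi^{-1}(K(M))$, where
\begin{align*}
K(M)=\{(\Re\, v^*Mv,\|Mv\|^2):\|v\|=1\}.
\end{align*}
The same definition applies to operators.
For a square rational $G$ without poles on $\T$, put
\begin{align}
K_G=\co\bigcup_{\theta}K(G(e^{j\theta})),\qquad S_G=\Pi^{-1}(K_G).\label{eq:KG}
\end{align}
If $G$ is real-rational and stable, then $S_G$ is the SRG closure of its convolution operator on one-sided square-summable sequences~\cite[Thm.~1]{shi}.
In general, the same proof identifies $S_G$ with the SRG closure of the possibly noncausal convolution operator on $\ell_2(\mathbb Z)$.

Direct sums satisfy $K_{G_1\oplus G_2}=\co(K_{G_1}\cup K_{G_2})$.
If $G=G_1+jG_2$ with $G_1,G_2$ real-rational, then
$\left[\begin{smallmatrix}G_1&-G_2\\G_2&G_1\end{smallmatrix}\right]$
is similar to $G\oplus(G_1-jG_2)$ by a constant unitary matrix and has the same set $S_G$.
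We may therefore use complex coefficients in all constructions.

\subsection{Admissible Sets}
A set $S\subset\C$ is \emph{admissible} if $S=\Pi^{-1}(K)$ for a nonempty compact convex semialgebraic $K\subset\{q\ge x^2\}$.

Let $\mu$ be a real M\"obius map whose pole is not in $S$.
It acts projectively on $(x,q)$, so $\mu(S)$ is admissible.
By the translation, scaling, and inversion rules~\cite{ryu},
\begin{align}
\SRG(\mu(M))=\mu(\SRG(M))\quad\text{if }\SRG(M)\subseteq S.\label{eq:mobius}
\end{align}

For an affine function $\ell=\ell_0+\ell_1x+\ell_2q$, define
\begin{align*}
H_\ell(A,P)=\ell_0P+\tfrac{\ell_1}{2}(A^*P+PA)+\ell_2A^*PA.
\end{align*}
If $P\succ0$, then $\SRG(P^{1/2}AP^{-1/2})\subseteq S$ if and only if
\begin{align}
H_\ell(A,P)\succeq0\quad\text{for every $\ell$ with $\ell\ge0$ on }K.\label{eq:lmi}
\end{align}

The \emph{outer boundary} of $S$ is the boundary of the unbounded component $\Omega_\infty$ of $\C\setminus S$.
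The bounded components are \emph{holes}.
The smallest and largest real points of $S$, if any, are its \emph{ends}.

Each point outside $S$ lies in a set $\{\ell\circ\Pi<0\}$ disjoint from $S$, and such a set is connected and meets $\R$.
Hence holes occur only if there are two distinct ends, and every hole meets the interval between them.
In that case $S$ contains the circle with this interval as diameter, so the ends are the only real points of the outer boundary.
If $\inte K\ne\emptyset$, convexity shows that a nonreal boundary point borders only one component of $\C\setminus S$.

\begin{definition}
A nonreal point $p\in\partial S$ is \emph{round} if it lies in a closed disk of positive radius contained in $S$.
A point $p\in\partial S$ is \emph{polygonal} if $K$ coincides near $\Pi(p)$ with a convex polygon, possibly a segment or a point.
An end is \emph{regular} if it is polygonal, or if $S$ has two distinct ends and, near this end, $\partial S$ is a finite union of graphs $\Re\zeta=\varphi(\Im\zeta)$ of functions that are real-analytic at $0$.
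\end{definition}

Roundness is invariant under smooth local changes of coordinates, so it may be tested on $K$.

\section{SRG Closures of Rational Systems}\label{sec:rational}

\begin{theorem}\label{thm:rational}
A set $S\subset\C$ equals $S_G$ for some square real-rational $G$ without poles on $\T$ if and only if $S$ is admissible.
Moreover, $G$ can be chosen normal at every frequency.
\end{theorem}

We first reduce the construction to a local problem.
The points $\zeta$ with $\Im\zeta\ge0$ for which $\Pi(\zeta)$ is extreme in $K$ form a compact semialgebraic set of dimension at most one.
Near any of its points $p$, this set consists of $p$ and finitely many \emph{branches} $\gamma([0,u_0))$.
Here $\Re\gamma$ and $\Im\gamma$ are Nash on $(-u_0,u_0)$, $\gamma(0)=p$, and $\gamma'(u)\ne0$ for $u\ne0$.

Say that $G$ \emph{covers} the branch if $\gamma([0,u'])\subseteq S_G\subseteq S$ for some $u'>0$.
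It suffices to cover every branch.
Indeed, by compactness, finitely many covering systems and constants then account for all extreme points of $K$, and their direct sum realizes $S$.

A branch need not have a rational parametrization.
We will instead move several points along it at once, in such a way that their symmetric functions are rational.

\begin{lemma}\label{lem:sheets}
Let $\mathcal F$ be the field generated over $\R$ by $u$ and finitely many Nash functions on $(-u_0,u_0)$.
There are $t\in\mathcal F$ with $d:=[\mathcal F:\R(t)]<\infty$, a number $\epsilon>0$, and Nash local inverses $u_1<\dots<u_d$ of $t$ on $[-\epsilon,\epsilon]$, such that
\begin{align*}
u_1(0)=0,\qquad u_1'>0,\qquad u_i>0\quad(i\ge2),
\end{align*}
and $\sum_if(u_i(t))\in\R(t)$ for every $f\in\mathcal F$.
\end{lemma}

\begin{proof}
The field $\mathcal F$ is the function field of a smooth, geometrically irreducible, projective real curve, say of genus $g$.
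Laurent expansion at any $c\in(-u_0,u_0)$ defines a real point of the curve, with local parameter $u-c$.
Choose $d=2g+1$ such points $0=c_1<\dots<c_d$, and let $D$ be their sum as a divisor.
By the Riemann--Roch theorem, each space $L(D-c_i)$ is a proper subspace of $L(D)$.
Thus some element of $\mathcal F$ has pole divisor exactly $D$.
Let $t$ be its reciprocal, with the sign chosen so that $t'(0)>0$.
Then $t$ has degree $d$ and a simple zero at each $c_i$.
Its local inverses at these points exhaust the fibers near $t=0$, so the stated sum is the trace of $f$ over $\R(t)$.
\end{proof}

Let $\tau(\theta)$ be a nonconstant real rational function of $\sin\theta$ with values in $[-\epsilon,\epsilon]$.
The set
\begin{align}
\cX=\{(\cos\theta,\sin\theta,u):u=u_i(\tau(\theta)),\ 1\le i\le d\}\label{eq:X}
\end{align}
is a semialgebraic union of $d$ disjoint analytic circles in $\R^3$.
Let $\cA$ be the algebra of meromorphic functions on $\cX$ generated by $\C(e^{j\theta})$ and $\mathcal F$.
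It is closed under conjugation and finite-dimensional over $\C(e^{j\theta})$.
Hence every generically nonzero element is invertible in $\cA$.
By Lemma~\ref{lem:sheets}, summing an element of $\cA$ over the $d$ points above $\theta$ gives a rational function of $e^{j\theta}$.

\begin{lemma}\label{lem:descent}
Let $A,P$ be square matrices over $\cA$ such that, generically, $P\succ0$ and $\SRG(P^{1/2}AP^{-1/2})\subseteq S$.
Let $A_i,P_i$ be their values on the $i$th circle.
There is a rational $G$ without poles on $\T$ such that $G(e^{j\theta})$ is generically unitarily similar to $\bigoplus_iP_i^{1/2}A_iP_i^{-1/2}$.
In particular, $S_G\subseteq S$.
If all $A_i$ equal the frequency response of one stable matrix, then $G$ is stable.
\end{lemma}

\begin{proof}
Let $V=[u_i(\tau(\theta))^{l-1}]_{i,l=1}^d\otimes I$, which is invertible.
The matrices $\mathbf P=V^*\diag(P_i)V$ and $V^*\diag(P_iA_i)V$ are rational in $e^{j\theta}$.
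Therefore so is $\mathbf A=V^{-1}\diag(A_i)V$.

Choose a nonzero scalar polynomial $r$ such that $|r(e^{j\theta})|^2\mathbf P$ is a trigonometric polynomial.
It is positive semidefinite and generically invertible.
By the matrix Fej\'er--Riesz theorem~\cite{dritschel}, it equals $W^*W$ on $\T$, where $W$ is a polynomial in $z^{-1}$ that is invertible for $1<|z|\le\infty$.

Set $G=W\mathbf AW^{-1}$.
The matrix $|r|\diag(P_i^{1/2})VW^{-1}$ is generically unitary and gives the asserted similarity.
Since $S$ is bounded, $G$ is bounded on $\T$ and has no poles there.
If all $A_i$ equal a stable $A$, then $\mathbf A=I_d\otimes A$, so $G$ has no poles in $1<|z|\le\infty$ either.
\end{proof}

\emph{Proof of Theorem~\ref{thm:rational}:}
The set $K_G$ in~\eqref{eq:KG} is compact and convex, and it is semialgebraic by the theorems of Carath\'eodory and Tarski--Seidenberg.
Conversely, let $\gamma$ be a branch of an admissible set.
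Apply Lemma~\ref{lem:sheets} to $\Re\gamma$ and $\Im\gamma$, and take $\tau=\epsilon\sin^2\theta$, so that $u\ge0$ on $\cX$.
Lemma~\ref{lem:descent} with the scalars $A=\gamma(u)$ and $P=1$ gives a system that covers $\gamma$ and is normal on $\T$.
\hfill$\blacksquare$

\section{SRG Closures of Causal Stable Systems}\label{sec:stable}

\subsection{Necessary Conditions}

We use Julia's lemma in the following form.
If a nonconstant stable scalar $g$ satisfies $|g|\le1$ on $\T$ and $|g(e^{j\theta_0})|=1$, then
\begin{align}
\tfrac{d}{d\theta}g(e^{j\theta})\big|_{\theta_0}=-jc\,g(e^{j\theta_0})\quad\text{for some }c>0.\label{eq:julia}
\end{align}

\begin{theorem}\label{thm:necessary}
Let $G$ be square, rational, and stable.
Then $S=S_G$ has the following properties.
\begin{itemize}
\item[(F)] The set $S\cap\R$ is finite.
\item[(R)] Every nonreal point of the outer boundary is round or polygonal.
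\end{itemize}
\end{theorem}

\begin{proof}
If $a\in S$ is real, then $\Pi(a)$ lies on $q=x^2$ and is extreme in $K=K_G$.
It therefore belongs to some $K(G(e^{j\theta}))$, which means that $a$ is an eigenvalue of $G(e^{j\theta})$.

Suppose that this happens for infinitely many $a$.
Then some monic irreducible factor $f\in\C(z)[\lambda]$ of $\det(\lambda I-G(z))$ has a real root for infinitely many $z\in\T$.
The monic irreducible polynomial $\overline{f(1/\bar z,\bar\lambda)}$ shares these roots, so it equals $f$.
The coefficients of $f$ are bounded on $|z|\ge1$, because its roots are.
By this symmetry they are bounded everywhere, hence constant.
Thus each such factor contributes only finitely many $a$, a contradiction.
This proves (F).

Now let $p$ be a nonreal point of the outer boundary that is neither round nor polygonal.
Then $\inte K\ne\emptyset$ and $\Pi(p)$ is extreme.
Moreover,
\begin{itemize}
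\item[$(*)$] no smooth curve $(-1,1)\to K$ passes through $\Pi(p)$ with nonzero velocity.
\end{itemize}
Such a curve would be tangent to a supporting line, and its convex hull with an interior disk of $K$ would contain a disk through $\Pi(p)$.

Let $\ell\geq0$ support $K$ at $\Pi(p)$.
Then $\{\ell\circ\Pi<0\}\subseteq\Omega_\infty$.
Choose a real M\"obius map $\mu$, with pole $c$ in this set, that maps $\{\ell\circ\Pi\ge0\}$ into the closed unit disk and $p$ to $\T$.
The winding number of $\det(G(e^{j\theta})-c'I)$ is constant for $c'\in\Omega_\infty$ and vanishes for large $c'$.
Hence $(G-cI)^{-1}$ and $\mu(G)$ are stable.
By~\eqref{eq:mobius}, we may assume that $|p|=1$ and $\|G(z)\|\le1$ for $|z|\ge1$.

Eigenvectors of a contraction with unimodular eigenvalues reduce it.
We can thus split off all constant vectors $v$ with $Gv\equiv pv$ or $Gv\equiv\bar pv$.
Call the remaining summand $G_1$.
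Since $p$ is not polygonal, this summand is present and $\Pi(p)\in K_{G_1}$.
By extremality, $\Pi(p)=(\Re\,v^*Mv,\|Mv\|^2)$ for some $M=G_1(e^{j\theta_0})$ and some unit vector $v$.
By $(*)$, both coordinates are stationary at $v$ on the unit sphere, so
\begin{align*}
(M+M^*)v=2(\Re p)v,\qquad M^*Mv=v.
\end{align*}
Multiplying the first equation by $M^*$ gives $(M^*-pI)(M^*-\bar pI)v=0$.
Hence $M$ has a unit eigenvector $w$ with eigenvalue $p'\in\{p,\bar p\}$.

The function $g=w^*G_1w$ is not constant, since otherwise $G_1w\equiv p'w$.
By~\eqref{eq:julia}, the derivative of $\Re g$ at $\theta_0$ is a positive multiple of $\Im p'\ne0$.
The curve $\theta\mapsto(\Re g,\|G_1w\|^2)$ contradicts $(*)$.
\end{proof}

\subsection{The Realization Theorem}

\begin{theorem}\label{thm:sufficient}
Let $S$ be an admissible set whose ends, if any, are regular.
Then $S$ is the SRG closure of a causal, stable, square, real-rational system if and only if it satisfies (F) and (R).
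\end{theorem}

Necessity is Theorem~\ref{thm:necessary}.
For sufficiency, we cover each branch using Lemma~\ref{lem:descent}.
The matrix $A$ will be a direct sum of Jordan blocks with stable eigenvalues.
A block whose eigenvalue is suitably close to $\gamma(u)$ can be made to touch $\partial S$ at $\gamma(u)$ by the choice of $P$.
The admissible choices of $P$ form a convex cone, which allows different blocks to do this on different parts of $\cX$.

\subsection{Contact at One Boundary Point}
Define
\begin{align*}
J&=\tfrac1{\sqrt2}\begin{bmatrix}0&-1&0\\1&\sqrt2&-1\\0&1&2\sqrt2\end{bmatrix},\\
E&=\tfrac j{\sqrt2}\begin{bmatrix}0&-1&\sqrt2\\1&0&-5\\-\sqrt2&5&0\end{bmatrix}.
\end{align*}
The matrix $N=J-I$ is nilpotent, with the first basis vector $e_1$ as a cyclic vector.
Also, $E=E^*$, $\frac12(J+J^*)=\diag(0,1,2)$, and $(J^*E+EJ)e_1=0$.

Let $K'\subset\{q\ge x^2\}$ be compact and convex.
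Let $a_k,b_k$, $1\le k\le n$, be nonzero real numbers, with all $a_k$ of one sign.
Put
\begin{align}
B=\bigoplus_{k}(jb_kI+a_kJ),\qquad v=\bigoplus_ke_1,\label{eq:B}
\end{align}
and, for Hermitian $P$,
\begin{align*}
X(P)=\tfrac12(B^*P+PB),\qquad Y(P)=B^*PB-P.
\end{align*}
The Lyapunov operator $X$ is invertible.
Let
\begin{align*}
\cL=\{P=P^*:X(P)v=0,\ v^*Y(P)v=0\}.
\end{align*}
Let $\cC$ be the convex cone of those $P\in\cL$ with $P\succ0$ and $H_\ell(B,P)\succeq0$ for all $\ell\ge0$ on $K'$.
By~\eqref{eq:lmi} and the choice of test vector $P^{1/2}v$,
\begin{align}
\Pi(j)\in K(P^{1/2}BP^{-1/2})\subseteq K'\quad\text{for }P\in\cC.\label{eq:touch}
\end{align}

Let $I^{(k)},E^{(k)},e^{(k)}$ denote $I,E,e_1$ placed in block $k$ and padded with zeros.
Direct calculation gives $X(E^{(k)})v=0$ and $v^*Y(E^{(k)})v=-a_kb_k$.
Hence
\begin{align*}
[P]_k:=P+\frac{v^*Y(P)v}{a_kb_k}E^{(k)}\in\cL\quad\text{if }X(P)v=0.
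\end{align*}
Suppose that $P^\circ$ satisfies
\begin{align}
H_\ell(B,P^\circ)\succ0\quad\text{for all nonzero $\ell\ge0$ on }K'.\label{eq:strict}
\end{align}
With $R_k=I-v\,e^{(k)*}$, so that $R_kv=0$, define the following elements of $\cL$:
\begin{align}
Q_k&=\big[X^{-1}\big(R_k^*X(P^\circ)R_k\big)\big]_k,\nonumber\\
P_k(\varepsilon)&=[I^{(k)}]_k+\varepsilon Q_k.\label{eq:Pk}
\end{align}

Fix a small absolute constant $\delta>0$, determined in the next proof.
Say that $a+jb$ \emph{faces} $K'$ if $|b^2-1|<\delta|a|$ and $K'$ contains the disk with center $(a/\delta,1)$ and radius $|a|/\delta$.
In that case $\Pi(a+jb)$ lies in the interior of this disk.

\begin{lemma}\label{lem:contact}
If $a_k+jb_k$ faces $K'$, then $P_k(\varepsilon)$ is an interior point of $\cC$ relative to $\cL$ for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Write $a=a_k$ and $b=b_k$.
Changing the signs of $B$ and $x$ if necessary, assume $a>0$.
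The radius $\rho=a/\delta$ is at most $1$, since $q\ge0$ on $K'$.

Write a nonzero $\ell\ge0$ on $K'$ as $c_0+c_1x+c_2(q-1)$, normalized by $\ell(\rho,1)=1$.
Nonnegativity on the disk gives $(1-c_0)^2+\rho^2c_2^2\le1$.
Thus these $\ell$ form a compact set, and
\begin{align}
\rho c_1=1-c_0,\qquad 0\le c_0\le2,\qquad\rho^2c_2^2\le2c_0.\label{eq:ell}
\end{align}

First consider block $k$ alone.
There $[I^{(k)}]_k$ equals
\begin{align*}
P_0=I+\frac{b^2-1+a^2/2}{ab}E=I+O(\delta).
\end{align*}
The matrix $X(P_0)=a(\diag(0,1,2)+O(\delta))$ has zero first row and column.
The matrix $Y(P_0)=O(a)$ has zero $(1,1)$ entry.
All implied constants are absolute.
By~\eqref{eq:ell},
\begin{align*}
H_\ell=c_0\big(P_0-X(P_0)/\rho\big)+X(P_0)/\rho+c_2Y(P_0).
\end{align*}
For $h=\alpha e_1+w$ with $w\perp e_1$, and for small $\delta$, this gives
\begin{align}
h^*H_\ell h&\ge\tfrac{c_0}2\|h\|^2+\tfrac\delta2\|w\|^2-O(\delta)\sqrt{c_0}\|h\|\|w\|\nonumber\\
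&\ge\tfrac\delta4s^2,\qquad s^2:=c_0|\alpha|^2+\|w\|^2.\label{eq:block}
\end{align}
This fixes $\delta$.

In the full space, write $h=\alpha v+w+w'$, where $w$ lies in block $k$ and is orthogonal to $e^{(k)}$, and $w'$ lies in the other blocks.
Below, the positive constants $c,C$ may depend on the data but not on $\ell$, $h$, or $\varepsilon$.
For $P\in\cL$, we have $v^*H_\ell(B,P)v=c_0v^*Pv$, and~\eqref{eq:ell} gives $\|H_\ell(B,P)v\|\le C\sqrt{c_0}\|P\|$.
Therefore
\begin{align}
|h^*H_\ell h-w'^*H_\ell w'|\le C\|P\|(s^2+s\|w'\|).\label{eq:cross}
\end{align}

The matrix $R_k$ is the identity on the other blocks, and $B$ is block diagonal.
By uniqueness for the Lyapunov equation, $Q_k$ and $P^\circ$ have the same compression to those blocks.
Hence~\eqref{eq:strict} gives $w'^*H_\ell(B,Q_k)w'\ge c\|w'\|^2$.
Combining this with~\eqref{eq:block} and~\eqref{eq:cross}, we obtain for small $\varepsilon$
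\begin{align*}
h^*H_\ell(B,P_k(\varepsilon))h\ge\tfrac{c\varepsilon}2(s^2+\|w'\|^2).
\end{align*}
By~\eqref{eq:cross}, this bound survives small perturbations within $\cL$, with a smaller constant.
The choice $\ell=1$ gives positive definiteness.
\end{proof}

\subsection{Stable Eigenvalue Loci}
Let $S$ satisfy (F) and (R) and have regular ends, and let $\gamma$ be a branch at $p$.
Then $\inte K\neq\emptyset$ and $p$ is not polygonal, so one of the following holds.
\begin{itemize}
\item[(A)] The point $p$ is nonreal and round.
\item[(B)] The point $p$ is not on the outer boundary.
\item[(C)] The point $p$ is one of two distinct ends, and we may take $\gamma(u)=\varphi(u)+ju\in\partial S$ for $|u|<u_0$.
\end{itemize}
Let $U=(0,u_0)$ in cases (A) and (B), and $U=(-u_0,u_0)\setminus\{0\}$ in case (C).
By (F), after shrinking $u_0$, each $\gamma(u)$ with $u\in U$ is nonreal.
Near $\Pi(\gamma(u))$, the boundary $\partial K$ is an analytic arc containing no segment.
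For $u<0$ in case (C), the absence of segments follows by analytic continuation.

Write $\gamma'(u)$ as a power of $u$ times a nonvanishing function $g(u)$.
Choose a real-analytic $\phi(u)$ with $e^{2j\phi}g\in j\R$, and set
\begin{align*}
\mu_u(\zeta)=\frac{(\zeta-\Re\gamma)\cos\phi+\Im\gamma\,\sin\phi}{-(\zeta-\Re\gamma)\sin\phi+\Im\gamma\,\cos\phi}.
\end{align*}
Then $\mu_u(\gamma(u))=j$ and $\mu_u'(\gamma(u))=e^{2j\phi}/\Im\gamma$.
Thus $\mu_u$ maps the supporting circle or line $\{\ell\circ\Pi=0\}$ at $\gamma(u)$ to the imaginary axis.
That circle meets $S$ only at $\gamma(u)$ and its conjugate, so the pole of $\mu_u$ is not in $S$.

The convex set $K_u=\Pi(\mu_u(S))$ lies on one side of $x=0$.
Let $\rho(u)$ be the real number of largest modulus such that $K_u$ contains the disk with center $(\rho(u),1)$ and radius $|\rho(u)|$.
This function is semialgebraic, has locally constant sign, and is locally bounded away from zero on $U$.
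In case (A), it is also bounded away from zero as $u\to0$.
Indeed, near a round point $\partial K$ is the graph of a semialgebraic convex function that is $O(s^2)$.
Its Puiseux expansions show that its derivative is Lipschitz.

Apply Lemma~\ref{lem:sheets} to the Nash functions $\Re\gamma$, $\Im\gamma$, $\cos\phi$, and $\sin\phi$.

\begin{lemma}\label{lem:loci}
One can choose $\tau$ in~\eqref{eq:X}, with $\tau(0)=0$ and $\max\tau>0$, stable scalar functions $\lambda_1,\dots,\lambda_n$, and an open semialgebraic cover $V_1,\dots,V_n$ of $\cX$ such that:
\begin{enumerate}
\item generically on $\cX$, $u\in U$ and $\lambda_k(e^{j\theta})\in\inte S$ for all $k$;
\item generically on $V_k$, $\mu_u(\lambda_k(e^{j\theta}))$ faces $K_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_*\in U$, or let $u_*=0$ in case (A).
If $a$ is small and has the sign of $\rho$ near $u_*$, then $\lambda=\mu_{u_*}^{-1}(j+a)$ is a constant in $\inte S$, and $\mu_u(\lambda)$ faces $K_u$ for all $u\in U$ near $u_*$.
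In case (A), take $\tau=\epsilon\sin^2\theta$ and use compactness.
In the other cases, we must also treat the points of $\cX$ where $u=0$.

\emph{Step 1: a path parallel to the branch.}
Choose a large integer $M$ with $|\rho(u)|\ge|u|^{M-1}$ for small $u\in U$.
Choose its parity and a sign so that $\pm u^M$ has the sign of $\rho(u)$ on $U$.
Put
\begin{align*}
\sigma(u)=\mu_u^{-1}(j\pm u^M).
\end{align*}
This function is algebraic and analytic at $0$, and $\sigma=\gamma+O(u^M)$.
If $\lambda=\sigma(u)+O(|u|^{L_0})$ with $L_0$ large, then
\begin{align}
\mu_u(\lambda)=j\pm u^M+O(|u|^{M+1}).\label{eq:face}
\end{align}
In that case $\mu_u(\lambda)$ and $\mu_u(\bar\lambda)$ face $K_u$ for small $u\in U$.
In particular, $\sigma(u)\in\inte S$ for such $u$.

\emph{Step 2: an analytic disk.}
We construct $f$, continuous on the closed unit disk and holomorphic inside, and points $w_1=1,w_2,\dots,w_r\in\T$ with these properties.
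The function $f$ is analytic at each $w_i$ and maps the rest of $\T$ into $\inte S$.
For every large $L$, there is $c>0$ with
\begin{align}
\operatorname{dist}(f(w),\partial S)\ge c\prod_i|w-w_i|^L,\quad w\in\T.\label{eq:dist}
\end{align}
Finally, $f(e^{-j\theta})=\sigma(h(\theta))$ near $\theta=0$, where $h$ is real-analytic.
It has a simple zero in case (C), and it is nonnegative with a double zero in case (B).

In both cases $S$ has two distinct ends.
By (F), $\inte S$ has one component in each open half-plane, each homeomorphic to $\inte K$.
Through each end passes a circular or straight arc that otherwise lies in $\inte S$, namely the preimage of a short segment leading into $\inte K$.
In case (C), use the regular arc $\sigma$ at $p$ instead.
Join the arcs at the two ends within the two components of $\inte S$ to obtain a Jordan curve $\Gamma$.

Let $\psi$ be a Riemann map of the unit disk onto the inside of $\Gamma$.
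It extends to a homeomorphism of the closures, and it extends conformally across analytic boundary arcs~\cite{pommerenke}.
In case (C), take $f=\psi$, normalized by $\psi(1)=p$.

In case (B), the point $p$ borders one of the finitely many holes and is not an end.
Every hole meets the interval between the ends, so $p$ is inside $\Gamma$.
Normalize $\psi(0)=p$.
Extend an initial piece of $\sigma$, within $\inte S$, to a simple arc from $p$ that stops when it first meets $\Gamma$.
If $\sigma-p$ vanishes to order $\nu$, then
\begin{align*}
\psi^{-1}(\sigma(s^2))=\kappa(s)^{2\nu},
\end{align*}
where $\kappa$ is odd and analytic and $\kappa'(0)\ne0$.
Lift the arc under $w\mapsto\psi(w^{2\nu})$, starting along $\kappa(s)$ with $s\ge0$.
This lift and its negative form a crosscut of the unit disk that is regular and analytic at $0$.
Let $\chi$ be a Riemann map onto one side of the crosscut, with $\chi(1)=0$, and take $f=\psi(\chi^{2\nu})$.
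Near $\theta=0$, we have $\chi(e^{-j\theta})=\kappa(s(\theta))$ with $s'(0)\ne0$, so $h=s^2$.

In both cases, $w_2,\dots,w_r$ are the remaining points of $\T$ that $f$ maps to ends, and $f$ is conformal there.
Near each $w_i$, the boundary values follow a semialgebraic arc that meets $\partial S$ at one point only.
This gives~\eqref{eq:dist}.

\emph{Step 3: rational approximation.}
Fix a large $L\ge2L_0$.
By Hermite interpolation,
\begin{align*}
f=f_0+f_1\prod_i(w-w_i)^L,
\end{align*}
where $f_0$ is a polynomial and $f_1$ is continuous on the closed disk and holomorphic inside.
Replace $f_1$ by a polynomial within uniform distance $c/2$, and call the result $\tilde f$.
Then $\lambda_1(z)=\tilde f(1/z)$ is stable.
By~\eqref{eq:dist}, it generically takes values in $\inte S$ on $\T$, and $\lambda_1(e^{j\theta})=\sigma(h(\theta))+O(\theta^L)$.

Let $\varrho_0(s)=c's^e+\cdots$ be the Taylor polynomial of degree $L$ of $u_1^{-1}(h(\arcsin s))$.
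Here $e=1$ in case (C), while $e=2$ and $c'>0$ in case (B).
Set
\begin{align*}
\varrho(s)=\frac{\varrho_0(s)+C_1c's^{e+2L}}{1+C_2s^{2L}},\qquad\tau(\theta)=\varrho(\sin\theta).
\end{align*}
For large $C_1$, the only zero of $\varrho$ in $[-1,1]$ is $0$.
For large $C_2$, we also have $|\tau|\le\epsilon$.
Thus $u\in U$ on $\cX$, except at $\theta=0$ and $\theta=\pi$ on the first circle.

Near the first of these points, $u=h(\theta)+O(\theta^L)$, so $\lambda_1=\sigma(u)+O(|u|^{L/2})$ and~\eqref{eq:face} applies.
Since $\tau(\pi-\theta)=\tau(\theta)$, the stable function $\lambda_2(z)=\overline{\lambda_1(-\bar z)}$ serves near the second point.
By compactness, finitely many constants serve on the rest of $\cX$.
\end{proof}

\subsection{Patching the Contacts}
For a finite set $Z\subset\cX$, let $\omega_Z(\xi)=\prod_{\xi'\in Z}\|\xi-\xi'\|^2$, an element of $\cA$.
Let $\beta$ be a positive semialgebraic function on a subset of $\cX$.
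Piecewise continuity and Puiseux expansion give
\begin{align}
\beta\ge c\,\omega_Z^L\quad\text{for some finite $Z$, $c>0$, and }L\in\mathbb N.\label{eq:small}
\end{align}
Hence a semialgebraic condition that holds pointwise for all sufficiently small positive values of a parameter holds generically for one choice of that parameter in $\cA$.

\emph{Proof of Theorem~\ref{thm:sufficient}:}
Fix a branch $\gamma$ and the data of Lemma~\ref{lem:loci}.
Write $\mu_u(\lambda_k)=a_k+jb_k$ with real-valued $a_k,b_k\in\cA$.
Generically, this point is interior to $\mu_u(S)$.
Thus $b_k\ne0$ by (F), and $a_k$ has the sign of $\rho(u)$.
Define $B$, $\cL$, and $\cC$ pointwise from~\eqref{eq:B}, with $K'=K_u$.

Let $D_\eta=\diag(1,\eta,\eta^2)[e_1,Ne_1,N^2e_1]^{-1}$.
Conjugating the $k$th block of $B$ by $D_\eta$ gives $(a_k+jb_k)I+O(\eta)$.
Therefore $P^\circ=\bigoplus_kD_\eta^*D_\eta$ satisfies~\eqref{eq:strict} for small $\eta>0$.
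Use~\eqref{eq:small} to choose first $\eta$, and then $\varepsilon$ in~\eqref{eq:Pk}, as elements of $\cA$.
We obtain matrices $P_k$ over $\cA$ and a finite set $Z$ such that $P_k\in\cL$ on $\cX\setminus Z$.
By Lemma~\ref{lem:contact}, $P_k$ is interior to $\cC$ on $V_k\setminus Z$.

Consequently, there is a positive semialgebraic function $\beta$ on $\cX\setminus Z$ such that, for every $k$,
\begin{align}
P_k+\sum_lc_lP_l\in\cC\quad\text{on $V_k\setminus Z$ if all }|c_l|\le\beta.\label{eq:margin}
\end{align}
Enlarge $Z$ so that~\eqref{eq:small} holds for this $\beta$.

Choose compact sets $V_k'\subset V_k$ that still cover $\cX$.
By the Stone--Weierstrass theorem, there are real polynomials $r_k$ on $\R^3$ such that $g_k=\omega_{Z\setminus V_k}r_k^2$ satisfies $g_k\ge1$ on $V_k'$ and $g_k\le\frac12$ on $\cX\setminus V_k$.
On the latter set, also $g_k\le C\omega_Z$ for a constant $C$.
For a large integer $L'$, it follows that
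\begin{align*}
g_k^{L'}\le2^{L-L'}C^L\omega_Z^L\le\beta\quad\text{on }\cX\setminus(V_k\cup Z).
\end{align*}
Put $P=\sum_lg_l^{L'}P_l$, and consider $\xi\in V_k'\setminus Z$.
By~\eqref{eq:margin}, the $k$th term and the terms with $\xi\notin V_l$ add up to an element of $\cC$.
The other terms are nonnegative multiples of elements of $\cC$.
Hence $P\in\cC$ on $\cX\setminus Z$.

Finally, let $A(z)=\bigoplus_k(\lambda_k(z)I+N)$, which is stable.
Generically, the $k$th blocks of $\mu_u(A)$ and $B$ both have the single eigenvalue $a_k+jb_k$ and the cyclic vector $e_1$.
Matching their cyclic bases gives an invertible matrix $R$ over $\cA$ with $R\mu_u(A)=BR$.

Let $\tilde P=R^*PR$ and $\tilde A=\tilde P^{1/2}A\tilde P^{-1/2}$.
Then $\mu_u(\tilde A)$ is unitarily similar to $P^{1/2}BP^{-1/2}$.
By~\eqref{eq:touch} and~\eqref{eq:mobius},
\begin{align*}
\gamma(u)\in\SRG(\tilde A)\subseteq S\quad\text{generically on }\cX.
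\end{align*}
Lemma~\ref{lem:descent}, applied to $A$ and $\tilde P$, gives a stable $G$ with $S_G\subseteq S$.
On the first circle, $u$ ranges over a set containing an interval $[0,u']$ with $u'>0$.
Since $S_G$ is closed, $G$ covers $\gamma$.
\hfill$\blacksquare$

\begin{corollary}\label{cor:ends}
Let $S$ be any admissible set satisfying (F) and (R), and let $\mathcal N$ be a neighborhood of its ends.
There is a stable real-rational $G$ with $S\setminus\mathcal N\subseteq S_G\subseteq S$.
\end{corollary}

\begin{proof}
We may assume $\inte K\ne\emptyset$, since otherwise all ends are polygonal.
For each end $a$, choose two round points whose images lie close to $\Pi(a)$, one on each side of it along $\partial K$.
Cut off the cap of $K$ along the chord between these images.
Take the convex hull of the remainder, the point $\Pi(a)$, and two small disks in $K$ through the endpoints of the chord.

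The new set is polygonal at $a$, and its other boundary points in the closed cap are round.
It has the same ends.
If there are two, the circle through them still separates all former holes from infinity.
Thus no unchanged point has joined the outer boundary, and (R) persists.
Apply Theorem~\ref{thm:sufficient}.
\end{proof}

\section{The Number of Inputs}\label{sec:inputs}

The \emph{gonality} of an irreducible complex algebraic curve is the least degree of a nonconstant rational function on it.
If one curve dominates another, its gonality is at least as large~\cite[App.~A]{poonen}.
A nonsingular plane curve of degree $n\ge2$ has gonality $n-1$, by a theorem of M.~Noether~\cite{hartshorne}.

\begin{theorem}\label{thm:inputs}
Let $G$ be an $m\times m$ rational matrix without poles on $\T$.
If $\partial K_G$ contains an arc of an irreducible algebraic curve, then that curve has gonality at most $m^2$.
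In particular, for each integer $n\ge1$, the set
\begin{align}
\{\zeta:(\Re\zeta)^{2n}+(|\zeta|^2-3)^{2n}\le1\}\label{eq:fermat}
\end{align}
is the SRG closure of a stable system, and every rational realization has at least $\sqrt{2n-1}$ inputs.
\end{theorem}

\begin{proof}
We may assume that the curve is not a line, so that it is birational to its dual curve.
Put $\omega=\tan(\theta/2)$.
Then $f(\omega,\ell)=\det H_\ell(G(e^{j\theta}),I)$ is a form of degree $m$ in $(\ell_0,\ell_1,\ell_2)$ over $\R(\omega)$, monic in $\ell_0$.

Each supporting function $\ell$ along the arc makes this determinant vanish at some frequency.
Choose that frequency semialgebraically.
If it is constant on a subarc, the dual curve has degree at most $m$, and we are done.
Otherwise, a subarc of the dual curve has a Nash parametrization $\ell(\omega)$ with $f_1(\omega,\ell(\omega))=0$, where $f_1$ is an irreducible factor of $f$, monic in $\ell_0$.

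For fixed generic $\omega$, the form $f_1$ has no zero on the convex set of functions that are strictly positive on $K_G$.
It equals $1$ at $\ell=1$, so it is positive on this set.
Hence $f_1(\omega,\ell(\omega'))\ge0$, with equality at $\omega=\omega'$.
It follows that $\partial_\omega f_1$ also vanishes at $(\omega,\ell(\omega))$.

If $\partial_\omega f_1$ is the zero form, the dual curve again has degree at most $m$.
Otherwise it is coprime to $f_1$, since it has the same degree and contains no pure power of $\ell_0$.
By B\'ezout's theorem, the projective point $\ell(\omega)$ generates an extension of $\C(\omega)$ of degree at most $m^2$.
This extension contains the function field of the dual curve, which proves the bound.

The set~\eqref{eq:fermat} is admissible, has no real points, and has only round boundary points.
Theorem~\ref{thm:sufficient} therefore applies.
The boundary of its image under $\Pi$ lies on a nonsingular Fermat curve of degree $2n$.
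\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Filled Regions}
The closed unit disk equals $S_G$ for the noncausal filter $G(z)=(z+z^{-1})/2$.
By (F), it is not the SRG closure of any causal stable rational system.
The same obstruction applies to the filled ellipse $(\Re\zeta)^2+(\Im\zeta)^2/4\le1$.

Now remove the open unit disk from this ellipse.
The result corresponds to $K=\{1\le q\le4-3x^2\}$.
It satisfies (F) and (R), and its ends $\pm1$ are regular.
Hence it is exactly the SRG closure of a stable system.

\subsection{Outer and Inner Corners}
Let $S$ correspond to
\begin{align*}
K=\{1\le q\le2-|x|/2-x^2/2\}.
\end{align*}
Its outer boundary has a corner with curved sides at $j\sqrt2$, so no stable system realizes it.

The inverted set $\{1/\zeta:\zeta\in S\}$ has the unit circle as its outer boundary, and the corner now borders a hole.
Its ends are regular, since $\partial S$ consists of a circular and an elliptic arc near each of $\pm1$.
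By Theorem~\ref{thm:sufficient}, a stable $G$ realizes the inverted set.
No such $G$ has a stable inverse, since that inverse would realize $S$.

\subsection{An Irregular End}
The hypothesis on the ends cannot simply be deleted.
Consider the convex set
\begin{align*}
K=\{0\le q\le1,\ |x|\le q\sqrt{1-q}\}.
\end{align*}
The corresponding $S$ satisfies (F) and (R).
Its only real point is $0$, which is not polygonal.

Suppose that $S=S_G$ with $G$ stable.
Since $|1\pm2\zeta|^2=1+4(q\pm x)\ge1$ on $S$, the proof of Theorem~\ref{thm:necessary} shows that $F_\pm=(I\pm2G)^{-1}$ are stable contractions.
Split off all constant vectors annihilated by $G$.
Because $0$ is not polygonal, there remain $\theta_0$ and a unit vector $v$ with $G(e^{j\theta_0})v=0$ and $Gv\not\equiv0$.

At $\theta_0$ we have $F_\pm v=F_\pm^*v=v$.
The nonconstant functions $v^*F_\pm v$ therefore both equal $1$ there, and their derivatives $\mp2v^*(dG/d\theta)v$ are opposite.
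This contradicts~\eqref{eq:julia}.

\section{Conclusions}\label{sec:conclusions}
Every admissible set is the SRG closure of a rational, possibly noncausal, discrete-time system.
Causality and stability impose conditions (F) and (R), and these characterize the realizable sets among those with regular ends.
We have not classified the shapes that can occur at irregular ends; Corollary~\ref{cor:ends} confines the possible discrepancy to neighborhoods of at most two points.
The construction is not designed to be small, and the least numbers of inputs and states for a given set remain to be determined.

\end{document}
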